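\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Ridge}{\operatorname{Ridge}}
\newcommand{\cH}{\check H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\renewcommand{\qedsymbol}{$\blacksquare$}

\title{Ridge estimation with junctions and topological guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Density ridges are used to extract networks of filaments from point clouds, but they break apart where filaments meet, and the convergence theory of ridge algorithms excludes such points. We show that the gaps are closed by the trajectories of one explicit modification of the Subspace Constrained Mean Shift (SCMS) flow. For a generic density in any dimension, the stable part of the $k$-dimensional ridge and the trajectories issuing from it form a compact set of dimension at most $k$. This set has the cohomology of the upper level set in degrees below $k$ and carries all of its $k$-cycles. No eigengap or rank condition is assumed, and no definition of ridges by derivatives at a point has this property. We give an algorithm that estimates the set consistently. For noisy observations of a $k$-dimensional complex with junctions of any degree, it recovers the cohomology of the complex, and its position to the order of the bandwidth.
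\end{abstract}

\section{Introduction}

A ridge of a density is a low-dimensional set on which the density is maximal in the transversal directions. The objects that ridges are asked to describe are rarely single curves. Vessels bifurcate, roads cross, and in the distribution of galaxies several filaments run into each cluster. For such data the way in which the filaments are connected matters as much as their position \citep{NCD}. This paper is about recovering the connections.

Ridges come from image analysis \citep{Eberly}. Their statistical theory is developed in \citet{GPVW}, \citet{CGW} and \citet{QP16}, under conditions that make the ridge a manifold. Ridges that intersect can be covered by confidence regions \citep{Q23}, but these regions are full-dimensional.

Ridges also serve as surrogates for a hidden set observed with noise. \citet{GPVW} proved this for manifolds without boundary, and \citet{QY} recently obtained minimax rates in that setting. At corners and junctions the smoothed density has been expanded locally by \citet{BD} and \citet{ZN}, but we know of no surrogate theorem for ridges there.

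Networks can be estimated by other means. Unions of balls recover the homotopy type of a sampled set, without reducing the dimension \citep{CCL}. Metric graph reconstruction applies to data in a thin tube around a graph \citep{ACC,LRW}. The Morse skeleton, formed by the gradient lines from saddles to modes, exists for any generic density and has the right connectivity \citep{Sousbie,DWW}. However, it sees a filament only if the filament carries a saddle. For a blurred star with any number of arms it contains no curve at all (Appendix~\ref{app:a}).

Ridges are usually computed by the SCMS algorithm of \citet{OE}, whose local convergence is analyzed in \citet{ZC}. \citet{QP} discovered that SCMS can miss part of the ridge and gave algorithms that find all of it, and \citet{Q26} identified the part that SCMS finds. Both papers assume a uniform eigengap and a ridge without intersections. Yet the data example of \citet{QP} has three branches of volcanoes that meet. SCMS leaves a gap there, and their algorithms narrow it. Such gaps cannot be removed by computing the ridge more accurately, because generic ridge curves do not branch \citep{Damon}. This leaves a basic question. Is there a low-dimensional extension of the ridge that has junctions, has the right topology, and can be estimated?

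We answer this question for all ridge dimensions $k$ and ambient dimensions $d$. We let the SCMS flow turn into the gradient flow where the ridge loses stability, and we keep the \emph{paths} that issue from the ridge, where existing algorithms keep only limit points. We call the result the \emph{completed ridge}.
\begin{itemize}
\item For a generic density, the completed ridge has dimension at most $k$ and carries the topology of the upper level sets up to degree $k$. For $k=1$ and almost every small value of the tuning parameter, it is a finite graph made of ridge arcs and one link per dead end (Theorem~\ref{top}).
\item It is estimated consistently, and its Betti numbers are recovered exactly (Theorem~\ref{kde}).
\item It is a surrogate for hidden sets with boundaries, corners and junctions (Theorem~\ref{hidden}).
\item A nonlocal construction is unavoidable (Proposition~\ref{nolocal}).
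\end{itemize}
The proofs use the classical facts that the attractor of a gradient-like flow is the unstable set of its equilibria and has the \v Cech cohomology of the phase space \citep{Hale,KR}. What is new is a flow whose attractor is built on the ridge, and a bound on the critical points of a blurred singular set that makes this attractor $k$-dimensional.

Section~\ref{sec:ext} defines the completed ridge and the algorithm. Section~\ref{sec:main} states the main results, and Section~\ref{sec:frame} the results on the flow that underlie them. Appendix~\ref{app:a} shows why neither local rules nor gradient lines suffice. The remaining proofs are in Appendix~\ref{app:b}.

\section{Extraction of branching structures}\label{sec:ext}

\subsection{Definition of ridges}

Fix $1\le k\le d-1$. Let $g$ be a $C^4$ function on a neighborhood of a closed cube $\Omega\subset\R^d$. We have in mind $g=\log f$ for a density $f$, as in the original SCMS algorithm, but $g=f$ is also allowed. Let $\lambda_1(x)\ge\dots\ge\lambda_d(x)$ be the eigenvalues of $\nabla^2g(x)$, and let the columns of $V_\perp(x)$ be orthonormal eigenvectors for the last $d-k$ of them. Then
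\[
\Ridge(g)=\{x:\ V_\perp(x)^\top\nabla g(x)=0,\ \lambda_{k+1}(x)<0\}.
\]
Given an iid sample $X_1,\dots,X_n$, we write $\wh f$ for the Gaussian kernel density estimator with bandwidth $h$.

\subsection{The SCMS flow and the stable ridge}

Where $\lambda_k>\lambda_{k+1}$, put
\[
\Pi=V_\perp V_\perp^\top,\qquad \xi=\Pi\nabla g,\qquad J=V_\perp^\top(\nabla\xi)V_\perp .
\]
SCMS is a discretization of $\dot x=\xi(x)$, and $J$ decides whether a ridge point attracts. Let $O$ be the open set on which $\lambda_k>\lambda_{k+1}$, $\lambda_{k+1}<0$, and all eigenvalues of $J$ have negative real part. Define
\[
S=\{x\in O:\ \xi(x)=0\}.
\]
This is the stable ridge of \citet{Q26}, restricted to $\Ridge(g)$. It is always a manifold (Lemma~\ref{basic}), so it has no junctions.

\subsection{Measuring stability}

Define the \emph{margin} $m$ by $m=0$ outside $O$ and, on $O$, by
\begin{equation}\label{margin}
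\frac1{m}=\sum_{i\le k<j}\frac1{\lambda_i-\lambda_j}+\sum_{j>k}\frac1{|\lambda_j|}+\int_0^\infty\|e^{sJ}\|_F^2\,ds .
\end{equation}
The margin is small when one of the three conditions defining $O$ is about to fail. Fix a tuning parameter $\beta>0$ and let $R=\{x\in S: m(x)\ge\beta\}$. These sets increase to $S$ as $\beta\downarrow0$.

Fix a smooth function $\theta_0:\R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and vanishes exactly on $[1,\infty)$. With $\theta=\theta_0(m/\beta)$, define
\begin{equation}\label{W}
W=\xi+\theta\,(\nabla g-\xi),
\end{equation}
which is read as $W=\nabla g$ where $\theta=1$. So $W$ is the SCMS field where $m\ge\beta$ and the gradient where $m\le\beta/2$. It is defined everywhere, including points where the eigengap closes. We have
\begin{equation}\label{ascent}
\langle\nabla g,W\rangle=\|\xi\|^2+\theta\|\nabla g-\xi\|^2\ge\|W\|^2 ,
\end{equation}
and the zeros of $W$ are the points of $R$ and the critical points of $g$.

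\subsection{Notation and the completed ridge}

The \emph{index} of a critical point is its number of positive Hessian eigenvalues, so modes have index $0$. For a threshold $t\in\R$ we write:
\begin{itemize}
\item $L_t=\{x\in\Omega: g(x)\ge t\}$, the upper level set;
\item $E_t$, the union of $R\cap L_t$ and the critical points in $L_t$ of index at most $k$;
\item $P_t$, the set of critical points in $L_t$ of index greater than $k$;
\item $\gamma(x,s)$, the flow of $W$, with $\gamma(x,0)=x$.
\end{itemize}
We write $L_t(g)$, $W^g$ and so on when the function matters. The $C^j$ norm on $\Omega$ is $\|\cdot\|_j$, the Hausdorff distance is $d_H$, and $A^\eta$ is the closed $\eta$-neighborhood of a set $A$. Finally, $\cH^j$ is \v Cech cohomology with coefficients in a fixed field, and $b_j=\dim\cH^j$ are the Betti numbers. For graphs, complexes and manifolds these are the usual ones.

\begin{definition}\label{def}
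The \emph{completed ridge} of $g$ above the level $t$ is
\[
\Gamma_t=\big\{x\in L_t:\ \gamma(x,s)\text{ converges to a point of }E_t\text{ as }s\to-\infty\big\}.
\]
The nonconstant trajectories in $\Gamma_t$ are called \emph{links}.
\end{definition}

When the critical points are nondegenerate, $E_t$ is a compact subset of $\Ridge(g)$. For $k=1$ the picture is as follows. A ridge arc climbs toward another filament and stops short of it. A link starts at its upper end and is drawn onto the other filament by SCMS. The point where it lands is a junction.

\subsection{Algorithm}

Let $\wh g=\log\wh f$.

\medskip
\noindent{\bf Basic Algorithm}: \emph{SCMS with path retention.}

\smallskip
\noindent{\bf Input:} $\wh g$, $\beta$, $t$, a tolerance $\epsilon>0$, a grid spacing $\rho>0$, a step size $a>0$, a horizon $T>0$.

\smallskip
\noindent{\bf Start:} all grid points $y^0\in L_t(\wh g)$ with $\|W^{\wh g}(y^0)\|\le\epsilon$ and $\lambda^{\wh g}_{k+1}(y^0)<0$.

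\smallskip
\noindent{\bf Update:} $y^{j+1}=y^j+aW^{\wh g}(y^j)$ for $0\le j<T/a$.

\smallskip
\noindent{\bf Output:} the set of \emph{all} iterates $y^j$ from all starting points.

\medskip
The update uses derivatives of $\wh f$ up to order three. A formula for $\nabla\xi$ is given in \citet[Appendix~A]{QP}.

\section{Main results}\label{sec:main}

\subsection{Assumptions and first consequences}

\noindent{\bf (A1)} $g$ is $C^4$, $\max_{\partial\Omega}g<t<\max_\Omega g$, $t$ is a regular value of $g$, and all critical points in $L_t$ are nondegenerate.

\medskip
\noindent{\bf (A2)} No link converges to a point of $P_t$ as $s\to+\infty$.

\medskip
\noindent{\bf (A3)} (Only for $k=1$.) Every critical point in $E_t$ has $m>\beta$. At every point of $S\cap L_t$ with $m=\beta$, we have $g>t$ and the derivative of $m$ along $S$ is nonzero.

\medskip
\emph{Discussion of the assumptions.} (i) Nothing is assumed about eigengaps or about the rank of $\nabla\xi$. The ridge may have ends, intersections and unstable parts. (ii) Assumptions (A1) and (A2) hold for an open and dense set of functions (Theorem~\ref{generic}). Moreover, (A2) is automatic if $P_t$ is empty. It is also automatic if $k=d-1$, since $P_t$ then consists of local minima. This covers filaments in the plane. (iii) Suppose that (A1) holds and $\lambda_1>\lambda_2$ at the modes, as is generic. Then (A3) holds for almost every small $\beta$. Indeed, Sard's theorem applies to $m$ on $S$, and $S\cap\{g=t\}$ is discrete by the next lemma.

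\begin{lemma}\label{basic}
Let $g$ be $C^4$.
\begin{enumerate}[(i)]
\item The margin is a continuous function of the first three derivatives of $g$, analytic where it is positive. The field $W$ is a smooth function of these derivatives. In particular, $W$ is $C^1$.
\item $S$ is a $C^2$ manifold of dimension $k$, possibly empty. At $z\in S$, the space $\R^d$ is the direct sum of $T_zS$ and the column space of $V_\perp(z)$. In this splitting $\nabla\xi(z)=\operatorname{diag}(0,J(z))$. If $z\in R$, then $\nabla W(z)=\nabla\xi(z)$.
\item Every critical point of the restriction of $g$ to $S$ is a critical point of $g$.
\end{enumerate}
\end{lemma}

\subsection{Topology of the completed ridge}

For $k=1$, a \emph{dead end} is an endpoint of an arc of $R\cap L_t$ toward which $g$ increases along the arc.

\begin{theorem}\label{top}
Assume (A1) and (A2).
\begin{enumerate}[(i)]
\item $\Gamma_t$ is compact and is covered by countably many $C^1$ manifolds of dimension at most $k$. It is the union of $E_t$ and the links. Each link runs from a point of $E_t$ with $m\le\beta$ to a higher point of $E_t$.
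\item The restriction map $\cH^j(L_t)\to\cH^j(\Gamma_t)$ is bijective for $j<k$ and injective for $j=k$, and $\cH^j(\Gamma_t)=0$ for $j>k$. If $c_j$ is the number of critical points of index $j$ in $L_t$, then
\begin{equation}\label{euler}
\sum_{j=0}^k(-1)^jb_j(\Gamma_t)=\sum_{j=0}^k(-1)^jc_j .
\end{equation}
\item If $P_t=\emptyset$, then the sets $\gamma(L_t,s)$ decrease to $\Gamma_t$ as $s\to\infty$, and the restriction map is bijective in every degree.
\item Let $k=1$ and let $E_t$ have finitely many components. Then $\Gamma_t$ is a finite graph. If also $P_t=\emptyset$, then its inclusion in $L_t$ is a homotopy equivalence.
\item Let $k=1$ and assume (A3). Then $E_t$ is a finite disjoint union of arcs and closed curves. Exactly one link leaves each dead end, and there are no other links.
\end{enumerate}
\end{theorem}

\begin{remark}
The statements about restriction maps do not use the regularity of $t$, so they hold at all levels above $t$ simultaneously. Hence the nested sets $\Gamma_t$ have exactly the cluster tree of the density, and its persistence diagrams in degrees below $k$. By duality, every $k$-cycle of an upper level set is carried by the completed ridge. Further $k$-cycles come from critical points of index $k+1$. In the plane these cycles are the loops of filaments around voids whose density stays above the threshold.
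\end{remark}

\subsection{Convergence results}

We first consider a fixed density. The bandwidth condition is that of \citet{QP}.

\begin{theorem}\label{kde}
Let $f$ be positive on $\Omega$, with bounded continuous derivatives up to order four on $\R^d$, and let $g=\log f$ satisfy (A1) and (A2). Let $h\to0$ and $nh^{d+8}/\log n\to\infty$. Fix $B,\eta,\mu>0$ and a sufficiently small $\epsilon>0$. For $n$ large enough, with probability at least $1-n^{-B}$:
\begin{enumerate}[(i)]
\item $\wh g$ satisfies (A1) and (A2), $\Gamma_t(\wh g)\subset\Gamma_t(g)^\eta$, and $b_j(\Gamma_t(\wh g))=b_j(\Gamma_t(g))$ for all $j$.
\item The output of the Basic Algorithm is within Hausdorff distance $\eta$ of $\Gamma_t(g)$, provided $a,\rho$ and $1/T$ are below a positive constant that does not depend on $n$.
\item If $k=1$ and (A3) holds, then for a constant $C$,
\[
d_H\big(\Gamma_t(\wh g),\Gamma_t(g)\big)\le C\Big(\Big(\frac{\log n}{nh^{d+6}}\Big)^{1/2}+h\Big)^{1-\mu}.
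\]
\end{enumerate}
\end{theorem}

\subsection{Recovery of a hidden set with junctions}

Now let the data concentrate near an unknown set $M$.

\medskip
\noindent{\bf (M)} $M=\Phi(\cK)$, where $\cK$ is a finite Euclidean simplicial complex that is a union of $k$-simplices, and $\Phi:\cK\to\R^d$ is a bi-Lipschitz embedding that is $C^1$ on each closed simplex. The probability measure $\nu$ is the image of a measure with a positive continuous density on each closed $k$-simplex. The data are iid from
\[
\alpha\,\nu*N(0,\sigma^2I_d)+(1-\alpha)Q,
\]
where $\alpha\in(0,1]$ is fixed and the clutter distribution $Q$ has a bounded density.

\medskip
Let $\Sigma$ be the image of the simplices of dimension less than $k$. It contains all junctions, corners and boundaries of $M$, and the density may jump across it. For $k=1$, $M$ is any finite network of $C^1$ arcs that leave each vertex in distinct directions. We measure lengths in units of $h$ and set
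\[
\wh G(u)=\frac1{nh^k}\sum_{i=1}^ne^{-\|u-X_i/h\|^2/2},\qquad \wh M=h\,\Gamma_t(\log\wh G).
\]
Here $\wh G(u)$ is a constant multiple of $\wh f(hu)$, and $\Omega$ is any cube containing $\{\log\wh G\ge t\}$ in its interior.

\begin{theorem}\label{hidden}
Assume (M), $0<\sigma\le h\to0$ and $nh^k/\log n\to\infty$. Fix $\beta<1/((d-k)(2k+3))$. There is $t_0$ such that for every $t\le t_0$ and $\eta>0$ there is a constant $C$ for which, with probability tending to one, $\log\wh G$ satisfies (A1) with $P_t=\emptyset$, and:
\begin{enumerate}[(i)]
\item $\wh M$ is a compact set of dimension $k$. There is a continuous map $\wh M\to M$ that moves points by at most $Ch$ and induces isomorphisms $\cH^j(M)\cong\cH^j(\wh M)$ for all $j$.
\item $d_H(\wh M,M)\le Ch$.
\item Outside $\Sigma^{Ch}$, the set $\wh M$ equals the part of $\Ridge(\log\wh f\,)$ above the threshold. There it is a smooth manifold within distance $\eta h$ of $M$.
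\item If $k=1$, then $\wh M$ is a finite graph. Contracting disjoint trees of diameter at most $Ch$, one at each vertex of $M$, makes it homeomorphic to $M$.
\end{enumerate}
\end{theorem}

\begin{remark}
The estimator is not told where the junctions are or what their degrees and angles are, and the bound on $\beta$ does not depend on $M$. Part (iii) says that the ordinary ridge is changed only near $\Sigma$. If $M$ has a vertex of degree three or more, then (iv) is impossible for any estimator that is a manifold, with or without boundary.
\end{remark}

\section{The mathematical framework for the completed ridge}\label{sec:frame}

This section collects the population-level results on the flow of $W$.

\subsection{Background on ODEs}

We use LaSalle's principle and the center-unstable manifold theorem \citep{Vander}, in the following forms.

\medskip
\noindent{\bf (L)} Suppose that a function increases strictly along all nonconstant trajectories. Then the limit set of a half-trajectory confined to a compact set is nonempty and connected, and consists of equilibria.

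\medskip
\noindent{\bf (C)} Let $z$ be a zero of a $C^1$ field whose Jacobian at $z$ has $j$ eigenvalues with nonnegative real part. There are an open neighborhood $U_z$ of $z$ and a locally invariant $C^1$ manifold $N_z\ni z$ of dimension $j$, tangent to the corresponding generalized eigenspace, such that $N_z$ contains every point whose backward trajectory stays in $U_z$.

\subsection{Convergence of the flow}

\begin{theorem}\label{conv}
Assume (A1). Then $L_t$ is positively invariant, and every trajectory starting in $L_t$ converges to a zero of $W$ as $s\to+\infty$. If it stays in $L_t$ for all negative times, then it also converges to a zero of $W$ as $s\to-\infty$.
\end{theorem}

\subsection{Stability of the flow and Euler's method}

\begin{theorem}\label{stab}
Assume (A1) and (A2). Let $\eta>0$, let $\wt g$ be $C^4$, and put $\delta=\|\wt g-g\|_3$.
\begin{enumerate}[(i)]
\item If $\delta$ is small enough, then $\wt g$ satisfies (A1) and (A2), $\Gamma_t(\wt g)\subset\Gamma_t(g)^\eta$, and the two completed ridges have the same Betti numbers.
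\item For every small enough $\epsilon>0$ there is $\delta_0>0$ such that the output of the Basic Algorithm, run on $\wt g$, is within Hausdorff distance $\eta$ of $\Gamma_t(g)$ whenever $\max(\delta,a,\rho,1/T)\le\delta_0$.
\item Let $k=1$, assume (A3), and let $\mu>0$. There is $C$ such that $d_H(\Gamma_t(\wt g),\Gamma_t(g))\le C\delta^{1-\mu}$ whenever $\|\wt g-g\|_4$ is small enough.
\end{enumerate}
\end{theorem}

With $\wt g=g=\log\wh G$, part (ii) shows that the algorithm approximates $\wh M$ to any accuracy.

\begin{theorem}\label{generic}
The functions satisfying (A1) and (A2) are open and dense, in the $C^4$ norm, among the functions with $\max_{\partial\Omega}g<t<\max_\Omega g$.
\end{theorem}

\section{Discussion}

\subsection{The part of the ridge that SCMS misses}

The algorithms of \citet{QP} recover the unstable part of the ridge as well. The completed ridge need not contain that part. Theorem~\ref{top} shows that it is not needed to obtain the topology, and Proposition~\ref{nolocal} shows that adding it would not be enough. The links depend on $\beta$ and $\theta_0$. Under (A1) and (A2), the Betti numbers do not.

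\subsection{Open questions}

For $k\ge2$ our conclusions concern \v Cech cohomology. We have not shown that the completed ridge is generically a finite cell complex, and we have no rate in Theorem~\ref{kde}. We do not claim that our rates are optimal. In particular, Theorem~\ref{hidden} assumes only $C^1$ pieces, and for $C^2$ pieces one may hope to approach the faster rates of \citet{QY} at the junctions too. Finally, the topological statements concern the exact flow, while the discrete output is controlled in Hausdorff distance. We have not studied the algorithm numerically.

\appendix

\section{Why neither local rules nor gradient lines suffice}\label{app:a}

\subsection{Local definitions do not give connected networks}

Let $D^rg(x)$ be the vector of all partial derivatives of orders $1$ to $r$. A \emph{local rule} is a set $\mathcal R$ of such vectors that is not dense. It assigns to $g$ the set $\mathcal R(g)=\{x\in\Omega: D^rg(x)\in\mathcal R\}$. Examples are $\Ridge(g)$, $\Ridge(e^g)$, the stable ridge, and every definition that imposes a nontrivial analytic equation on the derivatives.

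\begin{proposition}\label{nolocal}
Let $\mathcal R$ be a local rule, $g$ a smooth function on $\R^d$, and $\eta>0$. There is a nonempty $C^r$-open set of smooth functions $\wt g$ with $\|\wt g-g\|_0<\eta$ for which every connected component of $\mathcal R(\wt g)$ has diameter less than $\eta$.
\end{proposition}

\begin{proof}
Choose a vector $w$ outside the closure of $\mathcal R$. Let $A$ be the $(d-1)$-skeleton of a triangulation, of mesh less than $\eta/2$, of a cube containing $\Omega$ in its interior. The holonomic approximation theorem \citep[Theorem~3.1.1]{EM} states that any section of the bundle of $r$-jets can be approximated arbitrarily well by the jet of an actual function, on a neighborhood of $\psi(A)$, where $\psi$ is a diffeomorphism arbitrarily $C^0$-close to the identity.

Apply it to the section $x\mapsto(g(x),w)$. We obtain a function $q$ near $\psi(A)$ with $|q-g|<\eta/2$ and $D^rq$ outside the closure of $\mathcal R$. Glue $q$ to $g$ by a cutoff equal to one near $\psi(A)$. For every $\wt g$ that is $C^r$-close to the result, $\mathcal R(\wt g)$ misses $\psi(A)$. Each of its components therefore lies in the image under $\psi$ of one simplex.
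\end{proof}

Now take $g$ with two modes in one component of an upper level set. Each such $\wt g$ again has two distant modes in one component, and $\mathcal R(\wt g)$ does not join them. So a local rule that retains the modes fails Theorem~\ref{top}(ii) on an open set of densities, already for $j=0$.

\subsection{A blurred star has no saddles}

Let $\nu$ be uniform on a union of segments $\{rv_i:0\le r\le\ell_i\}$, with distinct unit vectors $v_i$. Let $f$ be the density of $\nu*N(0,\sigma^2I_d)$. By scaling we may take $\sigma=1$. Given $x$, let $Y$ have the law proportional to $e^{-\|x-y\|^2/2}\nu(dy)$. Then
\[
\nabla\log f(x)=\mathbb EY-x,\qquad \nabla^2\log f(x)=\operatorname{Cov}Y-I_d .
\]
Integrating $\frac{d}{dr}\big(re^{-\|x-rv_i\|^2/2}\big)$ over $[0,\ell_i]$ and summing over $i$ gives $1-\mathbb E\langle Y,Y-x\rangle>0$. At a critical point this says $\operatorname{tr}\operatorname{Cov}Y<1$, so the Hessian is negative definite. Hence $f$ has no saddles at any noise level, and its Morse skeleton contains none of the arms. By Theorem~\ref{hidden}, the completed ridge finds and joins all of them when the noise is small.

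\section{Proofs}\label{app:b}

The proofs follow the order of the statements. The logical order is Lemma~\ref{basic}, Theorem~\ref{conv}, Theorem~\ref{top}, Theorem~\ref{stab}, and then the rest. Positive constants $c,C$ may change from line to line.

\begin{proof}[\bf Proof of Lemma~\ref{basic}]
(i) The conditions defining $O$ describe an open set of values of the first three derivatives. On this set $\Pi$ is analytic, and its range locally has an analytic orthonormal basis. Changing the basis conjugates $J$ by an orthogonal matrix, which does not affect \eqref{margin}. The two sums in \eqref{margin} are analytic, being symmetric within each of two separated groups of eigenvalues. The integral is the trace of the solution $H$ of $J^\top H+HJ=-I$, so it is analytic too. It is at least $1/(2|\operatorname{Re}\zeta|)$ for every eigenvalue $\zeta$ of $J$. Hence $m\to0$ at the boundary of the open set. Since $W=\nabla g$ wherever $m<\beta/2$, the claim on $W$ follows.

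(ii) Let $V=V_\perp(z)$. Near $z$, the map $V^\top$ is injective on the range of $\Pi$, so $S$ is the zero set of the $C^2$ map $V^\top\xi$. Its derivative at $z$, restricted to the column space of $V$, is the invertible matrix $J(z)$. This gives the manifold and the splitting. Differentiating $\xi=\Pi\xi$ at $z$ shows that $\nabla\xi(z)$ maps into the column space of $V$, which gives the block form. At $z\in R$ the function $\theta$ takes its minimum value $0$, so $\nabla\theta(z)=0$ and $\nabla W(z)=\nabla\xi(z)$.

(iii) At such a point $\nabla g$ is orthogonal to both summands in (ii).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{top}]
Let $A=\bigcap_{s\ge0}\gamma(L_t,s)$. This compact invariant set consists of the points whose backward trajectories stay in $L_t$. For $p\in P_t$, let $\cU(p)$ be the set of points whose backward trajectories converge to $p$. By Theorem~\ref{conv}, $A$ is the disjoint union of $\Gamma_t$ and the sets $\cU(p)$.

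Near $p\in P_t$ we have $\lambda_{k+1}>0$, so $W=\nabla g$ and $p$ is hyperbolic. Thus $\cU(p)$ is an injectively immersed copy of $\R^j$, where $j>k$ is the index of $p$. Outside any local unstable disc, $g$ exceeds $g(p)$ by a positive constant on $\cU(p)$. So the immersion is an embedding near $p$, and by the flow it is an embedding everywhere.

\smallskip
(i) Let $z\in E_t$. If $z\in R$, then $\dim N_z=k$ by Lemma~\ref{basic}(ii). Otherwise $z$ is a critical point with $\theta(z)>0$, and $\nabla W(z)$ has the eigenvalues $\theta\lambda_1,\dots,\theta\lambda_k,\lambda_{k+1},\dots,\lambda_d$. Then $\dim N_z$ is the index of $z$, which is at most $k$. Cover $E_t$ by finitely many sets $U_z$. Every backward trajectory in $\Gamma_t$ eventually stays in one of them, and hence in $N_z$. So the manifolds $\gamma(N_z,i)$, $i\in\mathbb N$, cover $\Gamma_t$. This step does not use (A2).

If $z\in E_t$ has $m(z)>\beta$, then near $z$ the $k$-manifold $S$ consists of equilibria. It is therefore contained in $N_z$ and equals it near $z$, so no link leaves $z$. By Theorem~\ref{conv} and (A2), every link ends in $E_t$.

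For compactness we use the following observation.
\begin{quote}
$(*)$ Let $F\subset A$ be invariant, and let $p\in P_t\cap\overline F$ with $F\cap\cU(p)=\emptyset$. Then $\overline F$ contains a point $y$ with $g(y)<g(p)$ whose forward trajectory converges to $p$.
\end{quote}
To see this, take a closed ball around $p$ containing no other zero of $W$, and points $x_i\in F$ tending to $p$. The backward trajectory of $x_i$ leaves the ball. Let it first reach the boundary at $y_i=\gamma(x_i,-s_i)$. Since $p$ is an equilibrium, $s_i\to\infty$. The forward trajectory of any accumulation point $y$ of the $y_i$ stays in the ball, and so converges to $p$.

If $\Gamma_t$ were not closed, its closure, which is invariant, would meet some $\cU(p)$ and hence $P_t$. Take a lowest point $p\in P_t\cap\overline{\Gamma_t}$, and let $y$ be given by $(*)$. The backward limit of $y$ lies in $\overline{\Gamma_t}$ and is lower than $p$, so it belongs to $E_t$. Thus $y$ lies on a link that converges to $p$, contrary to (A2).

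\smallskip
(ii), (iii) The map $\gamma(\cdot,s):L_t\to L_t$ is an embedding homotopic to the identity. So each inclusion $\gamma(L_t,s)\subset L_t$ is a homotopy equivalence. By continuity of \v Cech cohomology \citep[Chapter~6]{Spanier}, $\cH^j(L_t)\to\cH^j(A)$ is bijective for all $j$. This proves (iii).

List $P_t$ as $p_1,p_2,\dots$ with $g(p_1)\ge g(p_2)\ge\cdots$. Put $A_0=\Gamma_t$ and $A_i=A_{i-1}\cup\cU(p_i)$. If $p\in P_t\setminus\{p_i\}$ lies in the closure of $\cU(p_i)$, then $(*)$ gives $g(p)>g(p_i)$. So this closure is contained in $A_i$, and all $A_i$ are compact. We have exact sequences
\[
H^j_c(\cU(p_i))\to\cH^j(A_i)\to\cH^j(A_{i-1})\to H^{j+1}_c(\cU(p_i)).
\]
The compactly supported cohomology of $\cU(p_i)$ has dimension one in the degree equal to the index of $p_i$, which exceeds $k$, and vanishes otherwise. This gives the claims for $j\le k$. By (i), $\Gamma_t$ has covering dimension at most $k$, so its higher cohomology vanishes. Finally, $L_t$ has Euler characteristic $\sum_{j\le d}(-1)^jc_j$ \citep{Milnor}. By the exact sequences, passing from $A$ to $\Gamma_t$ removes the terms with $j>k$. This is \eqref{euler}.

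\smallskip
(iv) Each component of $E_t$ is a point, an arc or a closed curve. Near a point $z$ inside an arc or on a closed curve, $N_z$ consists of equilibria, so no link leaves $z$. Finitely many points of $E_t$ remain. At most two links leave each of them, because $\dim N_z\le1$. Links are disjoint from each other and from $E_t$, and they converge at both ends. So $\Gamma_t$ is a finite graph.

Let $P_t=\emptyset$. The graph $\Gamma_t$ and the manifold with boundary $L_t$ are retracts of neighborhoods in $\R^d$, by maps $\pi$ and $\pi'$. For large $s$, part (iii) shows that $\pi\circ\gamma(\cdot,s)$ is defined on $L_t$ and uniformly close to $\gamma(\cdot,s)$. The straight-line homotopy between these maps, followed by $\pi'$, stays in $L_t$. On $\Gamma_t$ the two maps agree and are homotopic to the identity within $\Gamma_t$. So $\pi\circ\gamma(\cdot,s)$ is a homotopy inverse of the inclusion.

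\smallskip
(v) By (A3) and Lemma~\ref{basic}(iii), $E_t=R\cap L_t$ is a compact one-dimensional manifold with boundary. By (i), a link can start only at an endpoint $z$ with $m(z)=\beta$. There $\nabla g(z)\ne0$ and $N_z$ is tangent to $S$, so $g$ has nonzero derivative along $N_z$. Near $z$, one half of $N_z$ is the arc of $R$, and the other half contains no zero of $W$. This second half is therefore part of a single trajectory, along which $g$ increases. It leaves $z$ exactly when $z$ is a dead end.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{kde}]
By the standard uniform bounds for derivatives of kernel estimators \citep[see][Appendix~B]{QP}, with probability at least $1-n^{-B}$,
\[
\|\wh f-f\|_3\le C\Big(\Big(\frac{\log n}{nh^{d+6}}\Big)^{1/2}+h\Big),\qquad\|\wh f-f\|_4=o(1).
\]
Since $f$ is bounded below on $\Omega$, the same bounds hold for $\wh g-g$. Now apply Theorem~\ref{stab}.
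\end{proof}

\noindent{\bf Proof of Theorem~\ref{hidden}.} We work in units of $h$. Write $M_h=M/h$, $\Sigma_h=\Sigma/h$, $D(u)=d(u,M_h)$ and $\nu_h(A)=h^{-k}\nu(hA)$. In this proof $L_t,\Gamma_t,\xi$ and $W$ refer to $\log\wh G$. With $\kappa=h^2/(h^2+\sigma^2)\in[1/2,1)$, put
\[
G(u)=\alpha\kappa^{d/2}\int e^{-\kappa\|u-y\|^2/2}\,\nu_h(dy).
\]
By (M), every ball of radius $r$ has $\nu_h$-measure at most $Cr^k$, and unit balls centered on $M_h$ have measure at least $c$. Hence
\begin{equation}\label{Gbounds}
c\,e^{-\kappa(D+1)^2/2}\le G\le C(1+D)^ke^{-\kappa D^2/2}.
\end{equation}
We establish five facts. The first says that under magnification $M$ always looks like a cone, although the apex need not be at the center of the picture.

\begin{fact}\label{f1}
Let $r_j\to0$ and $d(x_j,M)=O(r_j)$. Along a subsequence, the measures $r_j^{-k}\nu(x_j+r_j\,\cdot)$ converge vaguely to a measure $\nu_\infty\neq0$, and the distance functions of their supports converge locally uniformly to that of its support. There is a point $o$ with
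\begin{equation}\label{homog}
\nu_\infty(o+rA)=r^k\nu_\infty(o+A)\qquad\text{for all }r>0\text{ and Borel sets }A.
\end{equation}
If $d(x_j,\Sigma)/r_j\to\infty$, then $\nu_\infty$ is a multiple of Lebesgue measure on an affine $k$-plane.
\end{fact}

\begin{proof}
Let $\Phi(z_j)$ be a point of $M$ nearest to $x_j$. Pass to a subsequence along which $d(z_j,\tau)/r_j$ converges in $[0,\infty]$ for every simplex $\tau$. Call $\tau$ \emph{near} if the limit is finite. Two near simplices intersect. For intersecting simplices, $d(z,\tau\cap\tau')\le C(d(z,\tau)+d(z,\tau'))$ \citep{Hoffman}, so the intersection is near. Thus there is a smallest near simplex $\tau_0$, and the near simplices are those containing it.

Let $w_j\in\tau_0$ be closest to $z_j$. We may assume that $w_j\to w$ and $(\Phi(w_j)-x_j)/r_j\to o$. Let $\tau\supset\tau_0$ be a $k$-simplex. Its facets that do not contain $\tau_0$ are not near. So on balls of radius tending to infinity, $(\tau-w_j)/r_j$ equals the tangent cone $C_\tau$ of $\tau$ along $\tau_0$. The maps $v\mapsto(\Phi(w_j+r_jv)-x_j)/r_j$ converge locally uniformly on $C_\tau$ to $v\mapsto o+\Phi'_\tau v$, where $\Phi'_\tau$ is the injective derivative of $\Phi|_\tau$ at $w$. The density on $\tau$ converges to its value at $w$.

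Since $\Phi$ is bi-Lipschitz, nothing else contributes on bounded sets. So $\nu_\infty$ is a positive combination of the $k$-dimensional Lebesgue measures on the cones $o+\Phi'_\tau C_\tau$. If $d(x_j,\Sigma)/r_j\to\infty$, then $\tau_0$ has dimension $k$, and the only cone is a plane.
\end{proof}

When $r_j=h$ and $\kappa$ converges, the bound on the measure of balls and the Gaussian tails show that $G(x_j/h+\cdot)$ converges in $C^3$ on compact sets. The limit is given by the formula for $G$ with $\nu_\infty$ in place of $\nu_h$.

\begin{fact}\label{f2}
$\wh G-G$ and its derivatives up to order three tend to zero in probability, uniformly on $\R^d$. For $n\ge d+2$, almost surely all critical points of $\wh G$ are nondegenerate.
\end{fact}

\begin{proof}
The difference $\mathbb E\wh G-G$ comes from the clutter, and it is $O(h^{d-k})$ together with its derivatives. The summands of $\wh G$ and their derivatives form uniformly bounded VC classes with second moments at most $Ch^k$. For such classes, the expected supremum of the centered sum of $n$ terms is at most $C\{\log(1/h)+(nh^k\log(1/h))^{1/2}\}$ \citep[Theorem~2.1]{GG}. This is $o(nh^k)$.

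The samples that do not lie on a sphere of radius $h$ form an open set of full measure. The derivative of $\nabla\wh G(u)$ with respect to $X_i$ is a nonzero multiple of $I-vv^\top$, where $v=u-X_i/h$. It is invertible unless $\|v\|=1$. So on that open set, $(u,X_1,\dots,X_n)\mapsto\nabla\wh G(u)$ is a submersion. By parametric transversality, $0$ is a regular value of $\nabla\wh G$ for almost every sample, and the sample has a density.
\end{proof}

By \eqref{Gbounds}, it follows that $\log\wh G-\log G\to0$ in $C^3$ on $\{D\le r\}$, in probability, for each fixed $r$. Statements about $\wh G$ below hold with probability tending to one.

\begin{fact}\label{f3}
There are $t_0$ and $r_1\ge1$ such that for each $t\le t_0$ there is $r_2$ with $\{D\le r_1\}\subset L_t\subset\{D\le r_2\}$. The value $t$ is regular, and $L_t$ deformation retracts onto $M_h$, each point moving a bounded distance.
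\end{fact}

\begin{proof}
We first construct a field pointing away from $M$, in the spirit of \citet{CCL}. There is $c_0>0$ such that every $x$ with $0<d(x,M)<2c_0$ admits a unit vector $e$ with
\[
\langle e,x-y\rangle\ge2c_0\,d(x,M)\quad\text{for all }y\in M\text{ with }\|x-y\|\le(1+2c_0)\,d(x,M).
\]
Otherwise take counterexamples $x_j$ with $c_0\to0$, and apply Fact~\ref{f1} with $r_j=d(x_j,M)$. The limit is a cone with apex $o$, and the cone has distance $1$ from the origin. Any of its points $y$ nearest to the origin satisfies $\langle y,y-o\rangle=0$. For $e=-o/\|o\|$ this gives $\langle e,-y\rangle=1/\|o\|$. So $e$ works for $x_j$ when $j$ is large, a contradiction.

A partition of unity now gives a smooth field $Z$ on $\{0<d(\cdot,M)<c_0\}$, with $\|Z\|\le1$, that satisfies the same inequality with $c_0$ in place of $2c_0$. Along the flow of $-Z$, the distance to $M$ decreases at rate at least $c_0$. So $x$ reaches $M$ within time and path length $d(x,M)/c_0$. By this bound on the remaining length, the flow stopped at $M$ is continuous.

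Split the integral for $\nabla G(u)$ at $\|u-y\|=(1+c_0)D$. For $D\ge1/c_0$, the inner region contains a unit ball centered at a nearest point of $M_h$. Hence, as long as $hD<c_0$,
\[
\langle Z(hu),\nabla G(u)\rangle\le-c\,e^{-\kappa(D+1)^2/2}+CD^{k+1}e^{-\kappa(1+c_0)^2D^2/2}.
\]
Choose $r_1\ge\max(1,1/c_0)$ so that the right side is negative for all $D\ge r_1$ and $\kappa\in[1/2,1]$. By \eqref{Gbounds}, choose $t_0$ with $G>2e^{t_0}$ on $\{D\le r_1\}$. Given $t\le t_0$, choose $r_2$ with $G<e^t/2$ on $\{D\ge r_2\}$. Fact~\ref{f2} gives the two inclusions, and also $\langle Z(hu),\nabla\wh G(u)\rangle<0$ for $r_1\le D\le r_2$. So $t$ is regular, and the rescaled flow of $-Z$ stays in $L_t$. This flow is the required deformation.
\end{proof}

The next fact is the reason why junctions of any shape can be handled.

\begin{fact}\label{f4}
Every critical point of $\log\wh G$ in $L_t$ has index at most $k$.
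\end{fact}

\begin{proof}
By Fact~\ref{f2}, it suffices to find $c>0$ such that, for large $n$, each $u$ with $D(u)\le r_2$ has $\|\nabla\log G(u)\|\ge c$ or $\lambda_{k+1}^{\log G}(u)\le-c$. Suppose there is no such $c$. Fact~\ref{f1} then yields a measure $\nu_\infty$ satisfying \eqref{homog}, and $\kappa\in[1/2,1]$, such that $\log\int e^{-\kappa\|u-y\|^2/2}\nu_\infty(dy)$ has a critical point at $u=0$ with $\lambda_{k+1}\ge0$.

Let $\phi(y)=e^{-\kappa\|y\|^2/2}$, and let $Y$ have the law proportional to $\phi\,d\nu_\infty$. Criticality means $\mathbb EY=0$, and the Hessian is $\kappa(\kappa\,\mathbb EYY^\top-I_d)$. By \eqref{homog},
\[
\int\phi(o+r(y-o))\,\nu_\infty(dy)=r^{-k}\int\phi\,d\nu_\infty .
\]
Differentiating at $r=1$ gives $\kappa\,\mathbb E\langle Y-o,Y\rangle=k$, that is,
\[
\operatorname{tr}\big(\kappa\,\mathbb EYY^\top\big)=k .
\]
A positive semidefinite matrix with trace $k$ has $(k+1)$th eigenvalue at most $k/(k+1)$. So $\lambda_{k+1}\le-\kappa/(k+1)$, a contradiction.
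\end{proof}

\begin{fact}\label{f5}
Let $\ell=10(r_2+1)$, and let $\eta'>0$ be small. There is $r_3$ such that, outside $\Sigma_h^{r_3}$, the sets $\Gamma_t$ and $\Ridge(\log\wh G)\cap L_t$ coincide. For each $v\in M_h\setminus\Sigma_h^{r_3}$ there is a $k$-plane $\Lambda\ni v$ such that, in the ball of radius $\ell/2$ around $v$, we have $|D-d(\cdot,\Lambda)|\le\eta'$ and $\Gamma_t$ is the graph over $\Lambda$ of a smooth function with $C^1$ norm at most $\eta'$.
\end{fact}

\begin{proof}
Apply the last part of Fact~\ref{f1}, arguing by contradiction as above, and then Fact~\ref{f2}. If $r$ is large and $v\in M_h\setminus\Sigma_h^r$, we obtain a plane $\Lambda\ni v$ with the following property. On the ball of radius $\ell$ around $v$, $D$ is as close as we wish to $d(\cdot,\Lambda)$, and $\log\wh G$ is as close as we wish in $C^3$ to a constant minus $\kappa\,d(\cdot,\Lambda)^2/2$.

This quadratic function has Hessian eigenvalues $0$ and $-\kappa$, and $J=-\kappa I$. By \eqref{margin}, its margin is $\kappa/((d-k)(k+3/2))>\beta$. So on the ball we have $m>\beta$ and $W=\xi$, and $\xi$ is $C^1$-close to $-\kappa$ times the normal displacement from $\Lambda$. The contraction principle in each normal fiber shows that $\{\xi=0\}$ is a graph as claimed. It lies in $\{D\le r_1\}\subset L_t$, and hence in $E_t$.

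It remains to exclude links. On $L_t\setminus\Sigma_h^{r+r_2}$ we have $\|\xi\|\le r_2+1$ and $\xi^\top(\nabla\xi)\xi\le-\|\xi\|^2/4$. So in this region $\frac d{ds}\|\xi\|\le-\|\xi\|/4$ along trajectories, and every piece of trajectory in it has length at most $4(r_2+1)$. Take a point of $\Gamma_t$ at distance more than $r+r_2+4(r_2+1)$ from $\Sigma_h$. Its backward trajectory never leaves the region. Along it $\|\xi\|$ would grow without bound unless $\xi=0$. So $r_3=r+2\ell$ works.
\end{proof}

We can now finish the proof. By Facts~\ref{f2}--\ref{f4}, (A1) holds and $P_t=\emptyset$. Let $\pi:\Gamma_t\to M_h$ be the restriction of the retraction in Fact~\ref{f3}. By Theorem~\ref{top}(iii), it induces isomorphisms in cohomology. Together with Theorem~\ref{top}(i) and Fact~\ref{f5}, this proves (i) and (iii). Every point of $M_h$ is within a bounded distance of a point of $M_h\setminus\Sigma_h^{r_3}$, as one sees by moving toward the barycenter of a $k$-simplex. So (ii) follows from Facts~\ref{f3} and~\ref{f5}.

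Let $k=1$. The compact set $R\cap L_t$ is defined inside $O$ by analytic equations and inequalities, so it has finitely many components \citep{BM}. By Theorem~\ref{top}(iv), $\Gamma_t$ is a finite graph and $\pi$ is a homotopy equivalence. Along each edge of $M_h$, the local graphs of Fact~\ref{f5} patch together to one arc. This arc follows the edge except for end pieces of bounded length, and meets the rest of $\Gamma_t$ only at its endpoints. Removing the interiors of these arcs leaves a subgraph $\Gamma^v$ of bounded diameter near each vertex $v$.

Collapsing each $\Gamma^v$ to a point gives a graph that we can identify with $M_h$, in such a way that the quotient map $q$ moves points by a bounded distance. In the original units, $q$ and $\pi$ are $O(h)$-close maps into $M$, which is a retract of a fixed neighborhood. So they are homotopic, and $q$ is a homotopy equivalence. By excision, $q$ also induces isomorphisms $H_*(\Gamma_t,\bigcup_v\Gamma^v)\to H_*(M_h,\Sigma_h)$. The five lemma shows that each $\Gamma^v$ has the homology of a point, so it is a tree. This proves (iv). \hfill$\blacksquare$

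\begin{proof}[\bf Proof of Theorem~\ref{conv}]
Positive invariance follows from \eqref{ascent}. Let $z\in R$ and $y=V_\perp(z)^\top\xi$. On a small ball $B$ around $z$, $\|y\|$ is comparable to $\|\xi\|$. Along trajectories in $B$, by \eqref{W},
\[
\dot y=(J(z)+o(1))\,y+O(\theta),
\]
where the $o(1)$ term tends to zero with the radius of $B$. Let $\|y\|_*^2=\int_0^\infty\|e^{sJ(z)}y\|^2ds$. For $B$ small enough, $\frac d{ds}\|y\|_*\le-c\|y\|_*+C\theta$ almost everywhere. Since $\|W\|\le\|\xi\|+C\theta$, integration shows that every piece of trajectory $x([s_1,s_2])\subset B$ has
\begin{equation}\label{length}
\text{length}\le C\|\xi(x(s_1))\|+C\int_{s_1}^{s_2}\theta(x(s))\,ds .
\end{equation}
The same $B$ and $C$ work for all functions that are $C^3$-close to $g$. If $\nabla g(z)\ne0$, we may assume that $\|\nabla g-\xi\|$ is bounded below on $B$. Then \eqref{ascent} bounds the integral by $C(g(x(s_2))-g(x(s_1)))$.

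Now take a forward or backward half-trajectory in $L_t$. Along it $g$ converges, and $W\to0$ by (L). If its limit set contains only critical points, it is finite and connected, so it is one point. Otherwise it contains some $z\in R$ with $\nabla g(z)\ne0$. As $\|\xi\|\le\|W\|$, the lengths of the pieces in $B$ tend to zero as their times tend to $\pm\infty$. So the trajectory cannot travel infinitely often between two fixed small spheres around $z$. It therefore converges to $z$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{stab}]
Write $\wt W=W^{\wt g}$. By Lemma~\ref{basic}, $\|\wt W-W\|_0\le C\delta$. We may take $\eta$ so small that $\Gamma_t^{2\eta}$ misses $P_t$ and $\partial\Omega$. We first prove:
\begin{quote}
$(**)$ If $\delta$ and $a$ are small enough, then every forward trajectory and every Euler polygon of $\wt W$ that starts close enough to $E_t$ stays in $\Gamma_t^\eta$ forever.
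\end{quote}
By \eqref{ascent}, $\wt g$ is nondecreasing along these paths when $a$ is small. Suppose that $(**)$ fails along a sequence with $\delta,a\to0$ and starting points tending to $E_t$. Shift time so that each path first reaches distance $\eta$ from $\Gamma_t$ at time $0$. By the Arzel\`a--Ascoli theorem, a subsequence converges on negative times to a trajectory of $W$ in $\Gamma_t^\eta\cap L_t$. It ends at a point $y$ with $d(y,\Gamma_t)=\eta$. If its time interval is bounded, it starts in $E_t$ and is constant. Otherwise it converges backward to a zero of $W$ in $\Gamma_t^\eta\cap L_t$, which belongs to $E_t$. In both cases $y\in\Gamma_t$, a contradiction.

Also, $E_t=\{x\in L_t: W(x)=0,\ \lambda_{k+1}(x)\le0\}$. By compactness, $E_t(\wt g)$ and the starting points of the algorithm lie in any given neighborhood of $E_t$ once $\delta$ and $\epsilon$ are small.

\smallskip
(i) For small $\delta$, (A1) persists and $L_t(\wt g)$ is diffeomorphic to $L_t$. The critical points move slightly and keep their indices. By $(**)$, $\Gamma_t(\wt g)\subset\Gamma_t^\eta$. This set misses $P_t(\wt g)$, so (A2) holds. Theorem~\ref{top}(ii) gives equality of the Betti numbers for $j\ne k$, and then \eqref{euler} gives it for $j=k$.

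\smallskip
(ii) By $(**)$, the output lies in $\Gamma_t^\eta$. Conversely, take a finite $\eta/2$-net of $\Gamma_t$. Each net point is reached in finite time from a point with $\|W\|<\epsilon$, $\lambda_{k+1}<0$ and $g\ge t$. Since $t$ is regular, an arbitrarily small displacement of that point gives $g>t$. The three strict inequalities persist for $\wt g$ at a nearby grid point. Euler's method converges on finite time intervals. So for small $\delta_0$, some iterate comes within $\eta/2$ of the net point.

\smallskip
(iii) We may assume $\mu<1$. By the implicit function theorem, $\wt g$ satisfies (A3), $d_H(E_t(\wt g),E_t)\le C\delta$, and the dead ends correspond one to one at distance at most $C\delta$. It remains to compare the links. As in the analysis of Euler's method by \citet{QP}, we use Gronwall's inequality up to a logarithmic time and contraction afterwards.

\emph{Local estimates.} Let $z\in E_t$ with $g(z)>t$. Take linear coordinates $(u,w)\in\R\times\R^{d-1}$ centered at $z$ in which $\nabla W(z)=\operatorname{diag}(0,J)$. Then $N_z=\{w=\psi(u)\}$ with $\psi'(0)=0$. By invariance of $N_z$, along trajectories of $\wt W$ the difference $v=w-\psi(u)$ satisfies $\dot v=(J+o(1))v+O(\delta)$. So there is $c>0$ such that for every $\omega>0$ there is a small box $U=\{|u|,\|w\|\le r\}$ with the following property. As long as trajectories $x$ of $W$ and $\wt x$ of $\wt W$ stay in $U$,
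\begin{align}
d(\wt x(s),N_z)&\le Ce^{-cs}d(\wt x(0),N_z)+C\delta,\label{contract}\\
\|\wt x(s)-x(s)\|&\le Ce^{\omega s}\big(\|\wt x(0)-x(0)\|+\delta\big).\label{gronwall}
\end{align}
The first bound also holds for $x$, with $\delta=0$. We take $\omega=c\mu$. If $m(z)=\beta$, we orient $u$ so that $g$ increases along $N_z$, at a rate that is bounded below.

\emph{The start of a link.} Let $z$ be a dead end, so that $N_z\cap U\subset\Gamma_t$. The corresponding link of $\wt g$ starts within $C\delta$ of $z$. By \eqref{contract}, it stays within $C\delta$ of $N_z$ while in $U$. It ascends, and $U$ contains no higher zero of $\wt W$, so it leaves $U$ through $u=r$. Thus the initial parts of the two links are at Hausdorff distance at most $C\delta$. In particular, the perturbed link passes within $C\delta$ of a fixed point on the true one.

\emph{The rest of a link.} It now suffices to prove the following claim. Let $x$ be a forward half of a link, and let $\|\wt x(0)-x(0)\|\le\Delta$, where $\Delta\ge\delta$ is small. Then $\wt x$ stays within $C\Delta^{1-\mu}$ of $\Gamma_t$, and $x$ stays within $C\Delta^{1-\mu}$ of the union of $E_t(\wt g)$ and the path of $\wt x$.

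We use induction over the finitely many links, in decreasing order of their starting heights. Let $z$ be the limit of $x$. After a fixed time, at the cost of a constant factor in $\Delta$, we may assume that $x$ stays in a much smaller box than $U$. Put $s_*=c^{-1}\log(1/\Delta)$. Up to time $s_*$, the trajectories are $C\Delta^{1-\mu}$-close by \eqref{gronwall}. After that time, by \eqref{contract}, each is within $C\Delta$ of $N_z$ while it is in $U$.

If $m(z)>\beta$, then $N_z\cap U\subset E_t$, and $\theta$ vanishes on $U$ for both functions. By \eqref{length}, $\wt x$ never leaves $U$, and the claim follows.

Let $m(z)=\beta$, and let $u_*$ be the first coordinate of $x(s_*)$. Both trajectories ascend. So after time $s_*$, the first coordinate of $x$ stays in $[u_*-C\Delta,C\Delta]$, and that of $\wt x$ stays above $u_*-C\Delta^{1-\mu}$. The part of $N_z$ between $u_*$ and $0$ is within $C\Delta$ of the path of $x$, and the part with $u\ge0$ lies in $\Gamma_t$. So $\wt x$ is within $C\Delta^{1-\mu}$ of $\Gamma_t$ while in $U$. There are two cases.
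\begin{itemize}
\item If $z$ is a dead end, the part of $N_z$ with $u\le0$ lies in $E_t$, which gives the claim for $x$. If $\wt x$ reaches $u=r/2$, it is within $C\Delta$ of a fixed point on the link leaving $z$, and the induction hypothesis applies.
\item If $z$ is not a dead end, all zeros of $\wt W$ in $U$ have $u\ge-C\delta$. So $\wt x$ advances at least that far in the limit, which gives the claim for $x$. If $\wt x$ reaches $u=r/2$, it is within $C\Delta$ of a fixed point of $E_t$ with $m>\beta$. By \eqref{length}, it then moves at most $C\Delta$ further.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{generic}]
Openness is part of Theorem~\ref{stab}(i). For density we adapt the transversality argument of \citet{Smale}. We may assume that $g$ is smooth, satisfies (A1), and has distinct critical values in $L_t$. We treat the points $p\in P_t$ in increasing order of height. For each we make an arbitrarily small perturbation, supported just below the level $g(p)$, after which no link converges to $p$. This does not affect the lower points.

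Let $j>k$ be the index of $p$. If $j=d$, there is nothing to prove. Otherwise take a ball around $p$ on which $\lambda_{k+1}>0$, so that $W=\nabla g$ there, also after small perturbations. Choose $t<t_1<t_2<g(p)$ such that $[t_1,g(p))$ contains no critical value and the stable manifold of $p$ above level $t_1$ lies in the ball. This manifold meets the level set $\{g=t_i\}$ in a sphere $Z_i$ of codimension $j$.

Fix $x_0\in Z_1$, with trajectory $x(s)$. Near this trajectory, between the two levels, define a map $\Psi$ into $\R^j$ as follows: flow to level $t_2$, and apply a local submersion whose zero set is $Z_2$. Then $\Psi$ is a submersion, and it vanishes on the trajectory. Let $\phi\ge0$ be a bump function around one point of the trajectory, with small support in $\{t_1<g<t_2\}$. For small $b\in\R^j$, put $g_b=g+\phi\langle b,\Psi\rangle$, and define $\Psi(x,b)$ in the same way from the flow of $\nabla g_b$. By the variational equation,
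\[
\partial_b\Psi(x_0,0)=\int\phi(x(s))\,\nabla\Psi(x(s))\,\nabla\Psi(x(s))^\top ds,
\]
which is positive definite.

By compactness of $Z_1$, finitely many such perturbations give a family $g_b$, $b\in\R^q$, with the following property for small $b$. Every point of level $t_1$ whose trajectory converges to $p$ solves one of finitely many equations $\Psi(x,b)=0$, in each of which $\partial_b\Psi$ has rank $j$.

The set $\Gamma_t(g_b)\cap\{g=t_1\}$ does not depend on $b$. By the first step in the proof of Theorem~\ref{top}(i), it is covered by countably many $C^1$ manifolds $N$ of dimension at most $k$. For each of them, $\{(x,b):x\in N,\ \Psi(x,b)=0\}$ is a $C^1$ manifold of dimension at most $k+q-j<q$. Its projection to $\R^q$ is a null set. So for almost every small $b$, no link of $g_b$ converges to $p$.
\end{proof}

\end{document}
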